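# Optimal particle approximations for nonlinear filtering with a noise-free state equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the particle approximation of the nonlinear filter when the state in $\mathbb R^m$ follows an ordinary differential equation. For $O(H^{-m})$ particles and observation noise variance $r$, Campillo, Cérou, Le Gland and Rakotozafy obtained an error of order $H^2+H^2/r$. Under the same hypotheses, we show that another choice of the initial particles gives $H^2+e^{-r/H^2}$. More generally, we determine up to constants the worst-case number of particles needed, for every small accuracy, every noise level and every number of observed directions. We also show that the particles can always be placed so that the approximation converges uniformly in $r$, even for non-identifiable systems, and we find the optimal uniform rate in the regular case.

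**Key-words:** Nonlinear filtering, particle approximation, small noise, moment matching, lower bounds.

## 1 Introduction

Let a state $X_t\in\mathbb R^m$ and observations $z_l\in\mathbb R^d$ be given by

$$\dot X_t=b(X_t),\qquad z_l=h(X_{t_l})+v_l,\qquad l=1,\dots,k. \tag{1}$$

The initial condition has law $\mu_0$. The $v_l$ are independent $N(0,R)$ variables, independent of $X_0$. We wish to approximate the conditional law $\mu_k=Q_k\mu_0$ of $X_{t_k}$ given the observations.

A *particle approximation* replaces $\mu_0$ by a finitely supported probability measure $\nu$, chosen before the observations are made, and computes $Q_k\nu$. Its error is

$$\mathcal E(\mu_0,\nu)=E\,\|\mu_k-Q_k\nu\|_{-2,1},$$

where $\|\cdot\|_{-2,1}$ is the norm dual to $W^{2,\infty}$.

Campillo–Cérou–Le Gland–Rakotozafy [3] cover a compact set $K$ of mass at least $1-\varepsilon$ by cells of diameter $H$, and put one particle at the barycenter of each cell. With $r$ the smallest eigenvalue of $R$, their Theorem 3.1 gives

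$$\mathcal E\le 2\varepsilon+H^2(C+C'/r). \tag{2}$$

For $r\le1$, this guarantees accuracy $\eta$ with about $(\eta r)^{-m/2}$ particles. They also point out that the approximation can be inconsistent as $r\downarrow0$, and they turn to a cell approximation for that reason. We keep the particle algorithm and change only $\nu$.

Section 2 defines the observed dimension $q$ of the model. The value $q=\min(m,kd)$ is always admissible. Put

$$N_q(\eta,r)=\eta^{-m/2}+\begin{cases}r^{-q/2}\,\eta^{-(m-q)/2},&q<m,\\[1mm] r^{-m/2}\,(\log 1/\eta)^{m/2},&q=m.\end{cases} \tag{3}$$

Section 3 contains two results.

(i) Accuracy $\eta$ is reached with $O(N_q(\eta,r))$ particles (Theorem 3.1). In particular, the term $H^2/r$ in (2) can be replaced by $e^{-r/H^2}$. When $q<m$ and $r\ge H^2$, it can be removed.

(ii) For every model and every prior, there are particle approximations that converge uniformly in $r>0$, where $R=rI$. If the noiseless conditional law is Lipschitz in the observation, $O(\eta^{-(m+q)/2})$ particles serve all $r$ at once (Theorem 3.5).

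Section 4 shows that both counts are optimal in the worst case, including the logarithm in (3).

For a fixed noise level, filters on precomputed grids were analysed by Pagès–Pham [9], and by Sellami [12] with rate $N^{-2/m}$ for $N$ points. The deterioration of prior-based sampling and quadrature for small noise is studied in Agapiou et al. [1] and Schillings–Sprungk–Wacker [11]. The noise-robust methods of [11] and of Zhumekenov et al. [16] place the points after seeing the data, which is not allowed here.

The closest sharp result concerns the density of the observations. Following the moment-matching arguments of Ghosal–van der Vaart [4] and Zhang [15], Ma–Wu–Yang [8] determine how many atoms are needed to approximate a one-dimensional Gaussian mixture. The factor $(r^{-1}\log 1/\eta)^{1/2}$ already appears there, and we borrow the idea of local moment matching from these works. The filter additionally requires handling a nonlinear $C^2$ map and unobserved directions. Lower bounds for mixtures do not carry over, because a conditional law is a ratio of mixtures.

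As in (2), our constants depend on the horizon $k$. Our particles depend on the model as well as on the prior, and we do not count the off-line cost of computing them.

## 2 Problem setting

**Hypothesis 2.1** *The functions $b$ and $h$ are of class $C^2$, with bounded derivatives of orders $0,1,2$. The matrix $R$ is nonsingular. The set $K$ is compact and $\mu_0(K)\ge1-\varepsilon>0$.*

This hypothesis is in force throughout. The prior need not have a density. We write $\|f\|_{2,\infty}=\max_{|\alpha|\le2}\|\partial^\alpha f\|_\infty$, and $\|\cdot\|$ for the dual norm. A *test function* is an $f$ with $\|f\|_{2,\infty}\le1$. Constants $c,C>0$ may depend on $b$, $h$, $K$ and the observation times, but not on $\mu_0$, $\eta$, $r$ or $R$. We set $\sigma=\sqrt r$.

### 2.1 Conditional distributions

Let $\xi_t$ be the flow of (1), let $D=kd$, and put

$$G(x)=\big(h(\xi_{t_1}(x)),\dots,h(\xi_{t_k}(x))\big)\in\mathbb R^D .$$

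The first and second derivatives of $G$ and $\xi_{t_k}$ are bounded. Let $\varphi$ be the density of $(v_1,\dots,v_k)$. For a probability measure $\nu$ and $z\in\mathbb R^D$, define

$$L_z(x)=\varphi(z-G(x)),\qquad p_\nu(z)=\langle\nu,L_z\rangle,\qquad \nu^z=\frac{L_z\,\nu}{p_\nu(z)} .$$

By the Bayes formula, $Q_k\nu$ is the image of $\nu^z$ under $\xi_{t_k}$, where $z=(z_1,\dots,z_k)$ has density $p_{\mu_0}$.

**Proposition 2.2** *Let $\mu=\mu_0(\,\cdot\mid K)$. Then*

$$\mathcal E(\mu_0,\nu)\le2\varepsilon+C\int\|\mu^z-\nu^z\|\,p_\mu(z)\,dz .$$

**Proof** Write $\mu_0=(1-\varepsilon')\mu+\varepsilon'\mu'$ with $\varepsilon'\le\varepsilon$. Then

$$p_{\mu_0}(\mu_0^z-\nu^z)=(1-\varepsilon')\,p_\mu\,(\mu^z-\nu^z)+\varepsilon'\,p_{\mu'}\,(\mu'^z-\nu^z).$$

Take images under $\xi_{t_k}$ and integrate the norms. For the first term, use $\|f\circ\xi_{t_k}\|_{2,\infty}\le C\|f\|_{2,\infty}$. For the second, two probability measures are at distance at most $2$. □

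### 2.2 Observed dimension

**Definition 2.3** *Let $1\le q\le m$ be an integer. The model has* observed dimension at most $q$ *if there is a constant $A_0$ with the following property. For $0<s\le\ell\le1$ and every cube $B$ of side $\ell$, the set $G(B\cap K)$ can be covered by at most $A_0(\ell/s)^q$ closed sets of diameter at most $s$.*

Since $G$ is Lipschitz, this always holds with $q=m$ (subdivide $B$), and with $q=D$ if $D<m$ (subdivide a cube containing $G(B)$).

It also holds when $G'$ has constant rank $q$ near $K$. Indeed, by the rank theorem, $K$ is covered by finitely many sets on which $G$ factors through $\mathbb R^q$ by Lipschitz maps. In this case, the sets of indistinguishable initial conditions are manifolds of dimension $m-q$.

From now on, $q$ is any admissible value.

## 3 Particle approximation

### 3.1 Choice of the particles

We use Richter's theorem [10], see also Bayer–Teichmann [2]:

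> Let a probability measure be carried by a Borel set $F$, and let $V$ be a finite-dimensional space of bounded Borel functions on $F$ containing the constants. Then some probability measure on $F$ with at most $\dim V$ atoms gives the same integral to every element of $V$.

Litterer–Lyons [7] use such reductions in particle methods. We fix $0<\eta\le1/2$ and $r>0$, and obtain $\nu$ by applying the theorem to $\mu$, with $F=K$ and the following space $V$.

**Case $q=m$.** Put

$$n=\lceil\log1/\eta\rceil,\qquad \ell=\min\big(n\sqrt\eta,\ \kappa\sigma\sqrt n\big),$$

where $\kappa>0$ is a small constant fixed below. Partition $\mathbb R^m$ into cubes of side $\ell$. The space $V$ consists of the functions on $K$ which, on each cube, are polynomials in $(x,G(x))$ of degree at most $2n+1$ in each $x_j$ and of total degree at most $2$ in $G(x)$. Since $\ell\le C$,

$$\dim V\le C(n/\ell)^m\le CN_m(\eta,r). \tag{4}$$

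**Case $q<m$.** Choose $J$ with $4^{-J}\le\eta<4^{1-J}$. For $0\le j\le J$ and each dyadic cube $B$ of side $2^{-j}$, partition $B\cap K$ into at most $A_0(1+2^{-j}/\sigma)^q$ Borel sets $U$ with $\operatorname{diam}G(U)\le\sigma$. We call them the cells of level $j$.

The space $V$ is spanned by the functions $\mathbf 1_U(x)\,a(x)\,P(G(x))$. Here $U$ is a cell of some level $j$, $a$ is affine, and $P$ is a polynomial of degree less than $n_j=6(J-j)+1$. As with sparse grids, the finest levels get the lowest degrees. Since $m-q\ge1$,

$$\dim V\le C\sum_{j=0}^J\big(2^{jm}+2^{j(m-q)}\sigma^{-q}\big)(J-j+1)^D\le CN_q(\eta,r). \tag{5}$$

**Algorithm.** The on-line computation is that of [3]. Between observations, the atoms of $\nu$ follow the flow. At each observation, their weights are multiplied by the likelihood and normalized.

### 3.2 Error estimate

**Theorem 3.1** *The measure $\nu$ has at most $CN_q(\eta,r)$ atoms and, for every $R\ge rI$,*

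$$E\,\|\mu_k-Q_k\nu\|_{-2,1}\le2\varepsilon+C\eta .$$

**Corollary 3.2** *For $0<H\le1$ and $R\ge rI$, there is a particle approximation with at most $CH^{-m}$ particles such that*

$$\mathcal E\le2\varepsilon+C\big(H^2+e^{-r/H^2}\big). \tag{6}$$

*If $q<m$, there is one with $\mathcal E\le2\varepsilon+CH^2\big(1+(H^2/r)^{q/(m-q)}\big)$.*

The proof needs two lemmas. For a Gaussian density $\psi$ on $\mathbb R^D$, let

$$T_n\psi(z,u)=\sum_{i<n}\frac{(-u\cdot\nabla)^i\psi(z)}{i!}$$

be the Taylor polynomial of $u\mapsto\psi(z-u)$.

**Lemma 3.3** *If the covariance $\Sigma$ of $\psi$ satisfies $\Sigma\ge s^2I$, then*

$$\int|\psi(z-u)-T_n\psi(z,u)|\,dz\le\frac{(|u|/s)^n}{\sqrt{n!}} .$$

**Proof** By the integral form of the remainder, the left side is at most $\|(u\cdot\nabla)^n\psi\|_{L^1}/n!$. Under $\psi$, the ratio $(u\cdot\nabla)^n\psi/\psi$ is $|\Sigma^{-1/2}u|^n$ times the $n$-th Hermite polynomial of a standard normal variable. This polynomial has second moment $n!$. □

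**Lemma 3.4** *Let $\rho\ge0$ be measurable, with $\int\rho(z,x)\,dz\le\delta$ for all $x\in K$. Suppose that for every $z$ and every test function $f$ there is $v\in V$ with $|fL_z-v|\le\rho(z,\cdot)$ on $K$. Then*

$$\int\|\mu^z-\nu^z\|\,p_\mu(z)\,dz\le4\delta .$$

**Proof** As in [3, (26)],

$$p_\mu(z)\,\langle\mu^z-\nu^z,f\rangle=\langle\mu-\nu,fL_z\rangle-\langle\nu^z,f\rangle\,\langle\mu-\nu,L_z\rangle .$$

The measure $\mu-\nu$ vanishes on $V$, and $1$ is a test function. Hence each of the two terms is at most $\langle\mu+\nu,\rho(z,\cdot)\rangle$ in absolute value. Take the supremum over $f$ and integrate. □

**Proof of Theorem 3.1** The number of atoms is bounded by (4) and (5). By Proposition 2.2, it remains to check the assumption of Lemma 3.4 with $\delta=C\eta$.

*Case $q=m$.* On a cube $B$ with center $x_B$, write

$$G(x)=G(x_B)+u+\tilde u,\qquad u=G'(x_B)(x-x_B).$$

Then $|u|\le C\ell$ and $|\tilde u|\le C\ell^2$. Let $\psi$ be the centered Gaussian density with $\psi*\psi=\varphi$. Its covariance is at least $(r/2)I$, and

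$$L_z(x)=\big[\psi(\cdot-u)*\psi(\cdot-\tilde u)\big](z-G(x_B)).$$

Define $\tilde L_z(x)$ by replacing the two factors with $T_n\psi(\cdot,u)$ and $T_3\psi(\cdot,\tilde u)$. By Lemma 3.3 and $n!\ge(n/e)^n$, the $L^1$ errors of these replacements satisfy, for $\kappa$ small enough,

$$\delta_1\le(C\kappa)^n\le e^{-n}\le\eta,\qquad \delta_2\le C(\ell^2/\sigma)^3\le C(n^3\eta)^{3/2}\le C\eta .$$

Young's inequality gives

$$\int|L_z(x)-\tilde L_z(x)|\,dz\le\delta_1+(1+\delta_1)\delta_2\le C\eta .$$

By Jackson's theorem [13], a test function $f$ is uniformly within $C(\ell/n)^2\le C\eta$, on $B$, of a polynomial $f_B$ of degree at most $n$ in each variable. The function $v$ equal to $f_B\tilde L_z$ on each cube belongs to $V$, and

$$|fL_z-v|\le C\eta L_z+C|L_z-\tilde L_z| .$$

The right side does not depend on $f$ and has integral at most $C\eta$ in $z$.

*Case $q<m$.* Let $\Pi_jf$ be equal, on each dyadic cube of side $2^{-j}$, to the affine Taylor polynomial of $f$ at its center. Then $|f-\Pi_jf|\le C4^{-j}$. Put $f_0=\Pi_0f$ and $f_j=\Pi_jf-\Pi_{j-1}f$. The function $f_j$ is affine on each cell of level $j$, and $|f_j|\le C4^{-j}$.

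In each cell $U$ of level $j$, choose a point $x_U$ and set

$$L^j_z(x)=T_{n_j}\varphi\big(z-G(x_U),\,G(x)-G(x_U)\big),\qquad x\in U .$$

Lemma 3.3 and $n!\ge2^{n-1}$ give $\int|L_z(x)-L_z^j(x)|\,dz\le8^{j-J}$. The function $v=\sum_{j\le J}f_jL_z^j$ belongs to $V$, and

$$|fL_z-v|\le C4^{-J}L_z+C\sum_{j=0}^J4^{-j}\,|L_z-L^j_z| .$$

The right side does not depend on $f$. Its integral in $z$ is at most $C4^{-J}\big(1+\sum_{j\le J}2^{j-J}\big)\le C\eta$. □

**Proof of Corollary 3.2** For (6), take $q=m$ and $\eta=\max(H^2,e^{-r/H^2})$. For the second bound, take $\eta=H^2\max\big(1,(H^2/r)^{q/(m-q)}\big)$. In both cases $N_q(\eta,r)\le2H^{-m}$. If $\eta>1/2$, one particle suffices because $\mathcal E\le2$. □

### 3.3 Consistency

In this subsection $R=rI$. As $r\downarrow0$, the weights concentrate on the particles whose image under $G$ is closest to the observation. For a generic grid this is a single particle, whereas the exact filter may spread over a whole fiber $G^{-1}(y)$. We therefore put the particles on finitely many common fibers, where the likelihood cannot separate them.

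Let $\lambda$ be the image of $\mu$ under $G$, and let $\pi_y$ be the conditional law of $x$ given $G(x)=y$ under $\mu$. Consider the following condition. There is a Borel set $F$ with $\lambda(F)=1$ such that $\pi_y$ is carried by $K\cap G^{-1}(y)$ for $y\in F$, and

$$\|\pi_y-\pi_{y'}\|\le\gamma+\Lambda|y-y'|,\qquad y,y'\in F. \tag{7}$$

This holds with $\gamma=0$, for every prior, if $G$ is bi-Lipschitz on $K$. A non-identifiable example with $\gamma=0$ is obtained when $K$ has bi-Lipschitz product coordinates $(u,w)$, $G$ is a bi-Lipschitz function of $u$ alone, and $\mu$ has a Lipschitz density bounded away from zero in these coordinates.

**Theorem 3.5**

*(a) Under (7), for $0<\eta\le1$ there is a measure $\nu$ with at most $C\eta^{-(m+q)/2}$ atoms such that*

$$\sup_{r>0}\mathcal E(\mu_0,\nu)\le2\varepsilon+C\gamma+C(1+\Lambda)\eta .$$

*(b) For every prior $\mu_0$, without assuming (7), there are finitely supported measures $\nu_n$ with $\sup_{r>0}\mathcal E(\mu_0,\nu_n)\to0$.*

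Let $t$ be a Borel map with $|t(y)-y|\le\eta$ on $F$. Define densities $p,p'$ and probability kernels $\alpha^z,\beta^z$ by

$$p(z)\,\alpha^z(dy)=\varphi(z-y)\,\lambda(dy),\qquad p'(z)\,\beta^z(dy)=\varphi(z-t(y))\,\lambda(dy).$$

Thus $p=p_\mu$. The next lemma uses a change of measure between two coupled priors, in the spirit of Jalal et al. [5].

**Lemma 3.6** *For all $r>0$, we have $\iint|z-y|\,|\alpha^z-\beta^z|(dy)\,p(z)\,dz\le C\eta$.*

**Proof** Consider three laws of $(y,z)$:

$$P=\alpha^z(dy)\,p(z)dz,\qquad P'=\beta^z(dy)\,p'(z)dz,\qquad P''=\beta^z(dy)\,p(z)dz .$$

Conditioning on $y$ gives $\mathrm{KL}(P\|P')\le\eta^2/2r$. Taking marginals gives $\mathrm{KL}(P''\|P')=\mathrm{KL}(p\|p')\le\eta^2/2r$. The Hellinger distance $d_H=\|\sqrt\cdot-\sqrt\cdot\|_{L^2}$ satisfies $d_H^2\le\min(2,\mathrm{KL})$, so

$$d_H(P,P'')\le\sqrt2\,\min(1,\eta/\sigma).$$

Put $W=|z-t(y)|^2/4r$. The entropy inequality gives

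$$E_{P''}W\le \mathrm{KL}(P''\|P')+\log E_{P'}e^W\le\frac{\eta^2}{2r}+\frac D2\log2 .$$

Hence $E_{P''}|z-y|^2\le C(r+\eta^2)$. Also $E_P|z-y|^2=Dr$. By the Cauchy–Schwarz inequality,

$$\int|z-y|\,d|P-P''|\le\big(2E_P|z-y|^2+2E_{P''}|z-y|^2\big)^{1/2}\,d_H(P,P'').$$

This is at most $C(\sigma+\eta)\min(1,\eta/\sigma)\le C\eta$. □

**Proof of Theorem 3.5** (a) Let $Y$ be a maximal subset of $F$ whose points are at mutual distance greater than $\eta$. It is finite. Let $t(y)$ be a nearest point of $Y$, with ties broken in a fixed order.

Partition $\mathbb R^m$ into cubes of side $\sqrt\eta$. For $y\in Y$ and each cube $B$ with $\pi_y(B)>0$, Richter's theorem replaces $\pi_y|_B$ by at most $m+1$ atoms in $B\cap K\cap G^{-1}(y)$, with the same mass and barycenter. Summing over $B$ gives a probability measure $\nu_y$ on the fiber, and $\|\nu_y-\pi_y\|\le C\eta$ by Taylor's formula. Put

$$\nu=\int\nu_{t(y)}\,\lambda(dy).$$

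By Definition 2.3, each set $G(B\cap K)$ contains at most $A_0\eta^{-q/2}$ points of $Y$. So $\nu$ has at most $C\eta^{-(m+q)/2}$ atoms.

The likelihood is constant on fibers, hence

$$\mu^z=\int\pi_y\,\alpha^z(dy),\qquad \nu^z=\int\nu_{t(y)}\,\beta^z(dy).$$

By (7), $\|\nu_{t(y)}-\pi_y\|\le\gamma+(C+\Lambda)\eta$. Choose $y_*\in F$ with $|z-y_*|\le\operatorname{dist}(z,F)+\eta$. Then $|y-y_*|\le2|z-y|+\eta$ on $F$. Since $\alpha^z-\beta^z$ has mass zero, we may subtract $\pi_{y_*}$ from $\pi_y$ and obtain

$$\Big\|\int\pi_y\,(\alpha^z-\beta^z)(dy)\Big\|\le2\gamma+2\Lambda\eta+2\Lambda\int|z-y|\,|\alpha^z-\beta^z|(dy).$$

Lemma 3.6 and Proposition 2.2 now give (a).

(b) Take $q=m$. Given $\varepsilon>0$, choose $K$ as in Hypothesis 2.1. On probability measures on $K$, the norm $\|\cdot\|$ metrizes weak convergence. By Lusin's theorem, there is a compact set $F$ with $\lambda(F)\ge1-\varepsilon$ on which $\pi_y$ is carried by its fiber and depends continuously on $y$.

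Replace $K$ by $K\cap G^{-1}(F)$, which has $\mu_0$-mass at least $1-2\varepsilon$. This leaves $\pi_y$ unchanged for $y\in F$. By uniform continuity, for every $\gamma>0$ condition (7) holds with some $\Lambda$. Part (a) bounds the error by $4\varepsilon+C\gamma+C(1+\Lambda)\eta$. Choose $\varepsilon$, $\gamma$ and $\eta$ small, in this order. □

## 4 Optimality

The lower bounds apply to every finitely supported probability measure $\nu$ on $\mathbb R^m$. This measure may depend on the model, the prior, $\eta$ and $r$.

### 4.1 Choice of the model

Fix $1\le q\le m$. Take $k=1$, $b=0$, $R=rI$ and

$$h(x)=(\chi(x_1),\dots,\chi(x_q)),$$

where $\chi$ is smooth, $2$-periodic and equal to the identity on $[0,1]$. The observed dimension is at most $q$.

Let $K$ be the union of $2^{q+1}$ translates of $[0,1]^m$ by distinct even multiples of the first basis vector. Label them by $a=(a_0,\dots,a_q)\in\{-1,1\}^{q+1}$. A point of $K$ is then a triple $(y,w,a)$ with $y\in[0,1]^q$ and $w\in[0,1]^{m-q}$, and $h(y,w,a)=y$.

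We use priors $\mu_0=\mu$ with density on $K$

$$\prod_{j=0}^q\frac{1+a_j\,g_j(y/\sigma)}2 ,$$

where the $g_j$ are smooth on $\mathbb R^q$ and $|g_j|\le1/2$. These densities lie between $4^{-q-1}$ and $1$. The prior is called:

- *oscillating* if $g_j(\zeta)=\frac12\cos\zeta_j$ for $1\le j\le q$, with $g_0$ arbitrary;
- *flat* if all the $g_j$ vanish.

The flat prior satisfies (7) with $\gamma=0$.

### 4.2 Lower estimate

**Theorem 4.1** *For this model there are $c,\eta_0>0$ such that the following holds for $0<\eta\le\eta_0$.*

*(a) For every $r>0$, there is an oscillating prior for which every $\nu$ with $\mathcal E(\mu_0,\nu)\le\eta$ has at least $cN_q(\eta,r)$ atoms.*

*(b) For the flat prior and $r=\eta^2$, every $\nu$ with $\mathcal E(\mu_0,\nu)\le\eta$ has at least $c\,\eta^{-(m+q)/2}$ atoms.*

Thus the particle counts in Theorems 3.1 and 3.5(a) cannot be improved. For $q=m$, apply (a) with $\eta=c'H^2$ and with $\eta=\eta_0e^{-Cr/H^2}$, where $c'$ is small and $C$ is large. The worst-case error with $H^{-m}$ particles is then at least $c(H^2+e^{-Cr/H^2})$, which matches (6).

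We start with the usual bump function construction.

**Lemma 4.2** *Given at most $M$ points in $\mathbb R^n$, there is a test function $f\ge0$ equal to $\tau=cM^{-2/n}$ at these points, with $\int f\,dx\le\tau/4$.*

**Proof** Choose $s=cM^{-1/n}\le1$ so that the $2s$-neighborhood of the points has volume at most $1/4$. Mollify the indicator of their $s$-neighborhood with a kernel supported in the ball of radius $s$, and multiply by $cs^2$. □

Next we introduce some notation. Let $\nu$ have atoms $x^1,\dots,x^N$, and put $y_i=h(x^i)/\sigma$. When the observation is $z=\sigma\zeta$, the weight of $x^i$ has the form

$$\omega_i(\zeta)=e^{\beta_i+\zeta\cdot y_i-\Psi(\zeta)},\qquad \Psi(\zeta)=\log\sum_ie^{\beta_i+\zeta\cdot y_i},$$

with real constants $\beta_i$. The function $\Psi$ is convex. Its gradient and Hessian are the mean and covariance of the $y_i$ under these weights.

Fix smooth compactly supported functions $f_j$ with $|f_j|\le1$ and $f_j=a_j$ on $K$. Put

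$$\theta_j(\zeta)=\sum_i\omega_i(\zeta)f_j(x^i),\qquad \mathrm{err}(\zeta)=\|\mu^{\sigma\zeta}-\nu^{\sigma\zeta}\|,\qquad \Omega=\sigma^{-1}[\tfrac14,\tfrac34]^q .$$

Let $\bar g_j$ be the convolution of $g_j$ with the standard Gaussian density. Then $|\nabla\bar g_j|\le C$.

Under $\mu^{z}$, the variable $w$ is uniform, and $y$ has the law $N(z,rI)$ conditioned on $[0,1]^q$. For $z\in\sigma\Omega$, this conditioning removes a mass at most $Ce^{-c/r}$. Therefore, if $r\le\eta\log1/\eta$ and $\eta_0$ is small, we have on $\Omega$

$$p_\mu(\sigma\zeta)\ge\tfrac12,\qquad|\langle\mu^{\sigma\zeta},f_j\rangle-\bar g_j(\zeta)|\le\eta,\qquad|\langle\mu^{\sigma\zeta},h\rangle-\sigma\zeta|\le\eta. \tag{8}$$

Finally, set $S_0=\lceil\pi\sqrt q\,\rceil$ and $A=qS_0^2/2+3$. Let $S$ be an integer with

$$S\ge S_0,\qquad AS^2\le\frac{\log1/\eta}{q+2}. \tag{9}$$

Constants below do not depend on $S$. The next lemma finds a region of observations on which only a proportional share of the particles carries weight.

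**Lemma 4.3** *Let $\mathcal E(\mu_0,\nu)\le\eta\le\eta_0$ and $r\le\eta\log1/\eta$. Suppose that the prior is oscillating, or that it is flat and $r\ge\eta^2$. Then there are a ball $U\subset\Omega$ of radius $S$ centered at some $\zeta_0\in2\pi S\,\mathbb Z^q$, a vector $\bar y$ and a set of indices $I$ such that:*

*(i) $1\le|I|\le CN(\sigma S)^q$, and $|y_i-\bar y|\le CS$ for $i\in I$;*

*(ii) $\sum_{i\notin I}\omega_i\le2q\,e^{-AS^2}\le1/2$ on $U$;*

*(iii) $|\theta_j-\bar g_j|\le e^{-AS^2}$ on $U$, for $0\le j\le q$;*

*(iv) the mean of $\mathrm{err}$ over $U$ is at most $C\eta$.*

**Proof** *Step 1: good blocks.* Since $|\nabla\Psi|\le C/\sigma$, the divergence theorem gives $\int_\Omega\Delta\Psi\le C|\Omega|$. By (8), $\int_\Omega\mathrm{err}\le C\eta|\Omega|$.

Consider the blocks $\zeta_0+[-\pi S,\pi S]^q$ contained in $\Omega$, with $\zeta_0\in2\pi S\,\mathbb Z^q$. Since $\sigma S\le\sqrt\eta\log1/\eta$ is small, they fill at least half of $\Omega$. By Markov's inequality, at least $c(\sigma S)^{-q}$ of them are *good*, meaning that the mean of $\Delta\Psi$ is at most $C$ and the mean of $\mathrm{err}$ is at most $C\eta$. Property (iv) holds for every good block.

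*Step 2: concentration of the weights.* For a good block, put $\bar y=\nabla\Psi(\zeta_0)$ and

$$\Psi_0(u)=\Psi(\zeta_0+u)-\Psi(\zeta_0)-u\cdot\bar y\ge0 .$$

Let $\mathcal M(t)$ be the mean of $\Psi_0$ on the sphere of radius $t$. It is convex and nondecreasing, and $\mathcal M(0)=0$. By the divergence theorem,

$$\mathcal M(t)\le t\mathcal M'(t)=\frac{t^2}{q}\,\frac1{|B(0,t)|}\int_{B(0,t)}\Delta\Psi_0 .$$

Thus $\mathcal M(3S)\le CS^2$, and the mean of $\Psi_0$ over $B(0,3S)$ is at most $CS^2$. By convexity, $\Psi_0(u)$ is at most its mean over $B(u,S)$. Hence $\Psi_0(u)\le C_1S^2$ for $|u|\le2S$. For $|u|,|v|\le S$, it follows that

$$\sum_i\omega_i(\zeta_0+u)\,e^{v\cdot(y_i-\bar y)}=e^{\Psi_0(u+v)-\Psi_0(u)}\le e^{C_1S^2}. \tag{10}$$

Define $I=\{i:|y_i-\bar y|_\infty\le(C_1+A)S\}$, and take for $v$ the vectors of length $S$ along the coordinate axes. Markov's inequality in (10) gives (ii), so $I$ is nonempty. Jensen's inequality in (10) gives

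$$\sum_i\omega_i\,|y_i-\bar y|\le CS\quad\text{on }U. \tag{11}$$

*Step 3: uniform accuracy.* The gradient $\nabla\theta_j$ is the covariance of $f_j(x^i)$ and $y_i$. By (11), $\theta_j-\bar g_j$ is $CS$-Lipschitz on $U$. Let $\delta\le2$ be the maximum of $|\theta_j-\bar g_j|$ on $U$. Then $|\theta_j-\bar g_j|\ge\delta/2$ on a subset of $U$ of volume at least $c(\delta/S)^q$. With (iv) and (8), this gives $\delta^{q+1}\le C\eta S^{2q}$. By (9), for $\eta_0$ small,

$$\delta\le\eta^{1/(q+2)}\le e^{-AS^2}.$$

This proves (iii).

*Step 4: each index lies in $I$ for at most $C$ good blocks.* Suppose first that the prior is oscillating. Let $\zeta_0\ne\zeta_0'$ be centers of good blocks, and let $\mathbf u$ be the unit vector pointing from $\zeta_0$ to $\zeta_0'$. Choose $j\ge1$ with $|\mathbf u_j|\ge q^{-1/2}$. The function

$$t\mapsto\bar g_j(\zeta_0+t\mathbf u)=\tfrac12e^{-1/2}\cos(t\mathbf u_j)$$

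completes at least $S/(2\pi\sqrt q)$ half-periods on $[0,S]$. By (iii), $\theta_j$ varies by at least $1/2$ on each of them.

The Cauchy–Schwarz inequality for covariances gives $|\partial_{\mathbf u}\theta_j|^2\le\partial^2_{\mathbf u}\Psi$. Since $\Psi$ is convex and $|\zeta_0'-\zeta_0|\ge S$,

$$\mathbf u\cdot\big(\nabla\Psi(\zeta_0')-\nabla\Psi(\zeta_0)\big)\ge\int_0^S\partial_{\mathbf u}^2\Psi(\zeta_0+t\mathbf u)\,dt\ge\frac1S\Big(\int_0^S|\partial_{\mathbf u}\theta_j(\zeta_0+t\mathbf u)|\,dt\Big)^2\ge cS .$$

So the vectors $\bar y$ of the good blocks are $cS$-separated. At most $C$ of them lie within $CS$ of a given $y_i$.

Suppose now that the prior is flat and $\sigma\ge\eta$. We have $\sigma\nabla\Psi(\zeta)=\langle\nu^{\sigma\zeta},h\rangle$. By (iv) and (8), some $\zeta\in U$ satisfies $|\nabla\Psi(\zeta)-\zeta|\le C\eta/\sigma\le C$. Then (11) gives $|\bar y-\zeta_0|\le CS$. The centers are $2\pi S$-separated, so the same conclusion holds.

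In both cases, the sum of $|I|$ over the good blocks is at most $CN$. One good block therefore satisfies (i). □

**Proof of Theorem 4.1** Let $\nu$ have $N$ atoms and error at most $\eta$.

*The term $\eta^{-m/2}$.* Apply Lemma 4.2 to the atoms of $\nu$. The prior density is at most $1$, so

$$\eta\ge E\langle\nu^z-\mu^z,f\rangle=\tau-\langle\mu,f\rangle\ge cN^{-2/m}.$$

This proves (a) when $q<m$ and $r\ge\eta$, and when $q=m$ and $r\ge\eta\log1/\eta$. In all remaining cases, Lemma 4.3 applies.

*The case $q<m$, and part (b).* Take $S=S_0$, and choose $\zeta\in U$ with $\mathrm{err}(\zeta)\le C\eta$. If $q<m$, apply Lemma 4.2 to the last $m-q$ coordinates of the atoms indexed by $I$. These atoms carry at least half the mass of $\nu^{\sigma\zeta}$, whereas $w$ is uniform under $\mu^{\sigma\zeta}$. Hence $C\eta\ge c|I|^{-2/(m-q)}$, and (i) gives

$$N\ge c\,\sigma^{-q}\eta^{-(m-q)/2}.$$

For $q=m$, the same inequality follows from $|I|\ge1$. This proves (a) for $q<m$. With $\sigma=\eta$, it proves (b) for every $q$.

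*The logarithm, for $q=m$.* We compare metric entropies, as in Kolmogorov–Tikhomirov [6]. Let $S$ be the largest integer allowed by (9). Then $S^2\ge c\log1/\eta$, and $S$ is as large as we wish if $\eta_0$ is small. Put $M=S^{2m}$ and

$$g_0(\zeta)=\sum_{\mathbf j\in\{1,\dots,S^2\}^m}\gamma_{\mathbf j}\cos(S_0\,\mathbf j\cdot\zeta/S),\qquad \gamma_{\mathbf j}\in\big[0,\tfrac1{2M}\big]\cap e^{-2S^2}\mathbb Z .$$

This defines at least $e^{MS^2}$ oscillating priors.

Gaussian convolution multiplies each coefficient by a factor of at least $e^{-mS_0^2S^2/2}$. The cosines are orthogonal on the cube $[-\pi S/S_0,\pi S/S_0]^m$, which lies in the ball $|u|\le S$. So any two of the functions $\bar g_0$ are at uniform distance, on this ball, at least

$$\tfrac12e^{-2S^2-mS_0^2S^2/2}=\tfrac12e^{S^2}e^{-AS^2}. \tag{12}$$

Suppose that each of these priors admits an approximation with at most $N$ atoms and error at most $\eta$. Put $n=\lfloor CN(\sigma S)^m\rfloor$, with the constant of (i). Each $\bar g_0$ is $2\pi S$-periodic in every variable. By (i)–(iii), on the ball $|u|\le S$ it is within $(4m+1)e^{-AS^2}$ of a function

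$$\Theta(u)=\frac{\sum_{i\le n}\rho_i\,\phi_i\,e^{u\cdot v_i}}{\sum_{i\le n}\rho_i\,e^{u\cdot v_i}},\qquad \rho_i\ge0,\quad\sum_i\rho_i=1,\quad|\phi_i|\le1,\quad|v_i|\le CS .$$

To obtain $\Theta$, keep the atoms indexed by $I$, normalize their weights $\omega_i(\zeta_0)$, and set $\phi_i=f_0(x^i)$ and $v_i=y_i-\bar y$. Add terms of zero weight if $|I|<n$.

Assume $n\le M$. The parameter set is convex, has dimension at most $(m+2)n$, and lies in a cube of side $CS$. On this set the denominator is at least $e^{-CS^2}$, so every partial derivative of $\Theta$ with respect to a parameter is bounded by $e^{CS^2}$. The functions $\Theta$ therefore have a uniform $e^{-AS^2}$-net of cardinality at most

$$\big(CSn\,e^{CS^2}\big)^{(m+2)n}\le e^{C'nS^2}.$$

By (12), for large $S$, distinct functions $\bar g_0$ require distinct elements of the net. Hence $M\le C'n$.

Whether or not $n\le M$, we have thus obtained $n\ge cS^{2m}$. Consequently

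$$N\ge c\,(S/\sigma)^m\ge c\,r^{-m/2}(\log1/\eta)^{m/2}.$$

So at least one prior of the family requires this many atoms. Together with the bound $N\ge c\eta^{-m/2}$, this completes the proof of (a). □
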